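# Capacity-Achieving Polynomial-Time Codes for Adversarial Bosonic Channels with a Shared Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse regression code loses rate when the spectrum of its design matrix is not flat. We show that the bosonic counterpart of this loss is a rate at which the singular vectors of the matrix can themselves be decoded, and we use this to build a code for unknown optical channels. The sender and receiver share a random key that the channel does not see. The channel may be any quantum operation on $n$ modes. The receiver uses polynomially many ideal linear-optical elements, reversible photon counters and logic gates.

Suppose that $K_s$ photons arrive in the transmitted mode and $K_o$ in the others, with $K_s+K_o\le n^{1+c}$. Up to an error probability $e^{-n^c}$, decoding succeeds whenever the rate is at most $g(\frac{K_s+K_o}{n})-g(\frac{K_o}{n})-n^{-c}$. Here $g$ is the thermal entropy function and $c>0$ is a small absolute constant. As a consequence, we determine the shared-key capacity against an adversary who may process the signal arbitrarily within a distortion budget, and we attain it in polynomial time. Against a jammer who has a photon budget and does not see the signal, we attain the thermal capacity in polynomial time with $2\log_2 n$ secret bits.

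## I. Introduction

Sparse regression codes (SPARCs) transmit the product of a public design matrix and a sparse message vector [1]. With Gaussian designs and approximate message passing, they achieve the capacity $C=\frac12\log(1+\mathrm{snr})$ of the Gaussian channel [2]. Hou et al. [3] predicted what happens for orthogonally invariant designs. Xu et al. [4] then gave a power allocation with which vector approximate message passing reaches
$$R_{\rm IT}=\tfrac12\mathbb E\log(1+\mathrm{snr}\,S),$$
where $S$ follows the limiting law of the squared singular values, scaled to mean one. The difference $C-R_{\rm IT}$ is a Jensen gap, and it vanishes only for a flat spectrum.

At optical frequencies, the Gaussian channel is replaced by a bosonic one. With $P$ received signal photons and $N$ thermal noise photons per mode, the capacity is $g(P+N)-g(N)$, where $g(u)=(u+1)\log(u+1)-u\log u$ [5]. Finding structured receivers that reach it is a long-standing goal [6]. The sequential receiver of [7] makes exponentially many tests. Polar codes achieve the Holevo information of symmetric classical-quantum channels [8]. Their efficient decoders in [9]–[11] assume a known memoryless channel whose outputs commute or are heralded mixtures of pure states.

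For classical channels, no channel model is needed once the two ends share randomness. The Gaussian rate survives arbitrary independent noise of the same power [12], [13]. An adversary who sees the signal reduces it only to the rate-distortion function [14]. Lomnitz and Feder [15] give one code whose rate on any channel is determined by the empirical correlation of input and output. On the quantum side, universal codes exist for memoryless finite-dimensional channels [16], and the thermal capacity was recently shown to be achievable against a bosonic jammer with logarithmic shared randomness [17]. We know of no decoder for jammed or signal-aware bosonic channels whose cost is polynomial in the inverse gap to capacity.

Our starting point is to read the Jensen gap of [3], [4] as an achievable rate. We fix the transmitted vector and put the message in the singular vectors of the design matrix. We also take a spectrum so far from flat that the gap is almost the whole capacity. The matrix is built in rounds. In each round, a code bit says which of two equally bright modes becomes slightly brighter. The two hypotheses give states that are diagonal in the photon-number basis, so a classical decoder can extract the information. Running that decoder reversibly leaves the light almost undisturbed for the next round, which uses a different basis.

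The main contribution is Theorem 1, a polynomial-time bosonic counterpart of [15]. With a key hidden from the channel, one code and one receiver work on every quantum channel, at a rate set by two photon counts and with a polynomially small gap. Theorem 2 derives the shared-key capacity against a distortion-limited adversary who holds the signal. Theorem 3 attains the rate of [17] in polynomial time, for a jammer with a hard photon budget. All components are assumed ideal, and the polynomials have large degree.

Several ingredients are borrowed. Symmetrization by a random interferometer is used in quantum key distribution [18], and signalling with subspaces in noncoherent communication [19]. The rounds form a multilevel code [20], staggered as in [21]. The classical code is the staircase of Hassani and Urbanke [22]. Classical decoders are run coherently in [9], and we control their disturbance with Gao's union bound [23]. The new ingredient is the decomposition of the bosonic rate into commuting steps.

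## II. The Code and the Counting Receiver

Logarithms are natural. The function $g(u)$ is the entropy of the geometric law $G_u(y)=u^y/(1+u)^{y+1}$. It is increasing and concave, and $g(u)\le\min\{2\sqrt u,\,1+\log(1+u)\}$. In particular,
$$|g(u)-g(u')|\le 2\sqrt{|u-u'|}.\tag{1}$$

The state space of $n$ modes is $\bigoplus_k\mathrm{Sym}^k(\mathbb C^n)$. It has the basis $|y\rangle$, $y\in\mathbb N^n$, of photon counts. A unitary $U$ on $\mathbb C^n$ acts on it as the interferometer $\Gamma(U)=\bigoplus_kU^{\otimes k}$, which takes $O(n^2)$ beam splitters and phase shifters [24]. Every unit vector $v\in\mathbb C^n$ defines a mode.

Fix a single-mode state $\sigma$, and write $\sigma_v$ for $\sigma$ in mode $v$ with vacuum in $v^\perp$. Our codewords have this form. If $\sigma$ is the coherent state of amplitude $\sqrt{nP}$, then $\sigma_v$ is the ordinary coherent-state codeword $|\sqrt{nP}\,v\rangle$.

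A *channel* is any completely positive trace-preserving map $\mathcal N$ on $n$ modes. Draw $v$ uniformly from the unit sphere, and count the photons of $\mathcal N(\sigma_v)$ in $v$ and in $v^\perp$. Call the results $K_s$ and $K_o$, and define
$$K=K_s+K_o,\qquad \hat I=g(K/n)-g(K_o/n).\tag{2}$$
These variables serve only to state the guarantee. The receiver does not know $v$.

We use one classical code. Below, BMS means binary-input memoryless symmetric, and $I(W)$ is the capacity of $W$.

**Lemma 1.** There is an absolute constant $\gamma\in(0,1)$ with the following property. For all large $m$, all $1\le r\le m$ and all $0\le I\le r\log2$, there is a code $\mathcal B\subset\{0,1\}^{r\times m}$ with
$$\log|\mathcal B|\ge m(I-rm^{-\gamma}).$$
Suppose row $i$ is sent through a BMS channel $W_i$, independently across rows, and $\sum_iI(W_i)\ge I$. Then a decoder that is given the likelihood ratios of the outputs errs with probability at most $e^{-m^\gamma}$, for every codeword. The code does not depend on the $W_i$. Encoding and decoding take time polynomial in $m$ and in the bit length of the ratios, when these are positive rationals.

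The proof is in Appendix A.

**Parameters.** For a small absolute constant $c\in(0,1/8)$, set
$$q=\lceil n^c\rceil,\quad h=q^5,\quad J=q^7,\quad T=J^4,\quad m=\Big\lfloor\frac{n}{JT+2J^2(J+1)}\Big\rfloor.$$
Throughout, $n$ is large. Then $n/m\le2q^{35}$, and we fix $c$ so small that
$$q^{175}\le m^{\gamma/4}.\tag{3}$$
Define the weights
$$w_j=\min\{j(J-h),\,h(J-j)\}\quad(0\le j\le J),\qquad r=\sum_jw_j=\tfrac12Jh(J-h).$$
With $w_{-1}=w_{J+1}=0$, they satisfy
$$2w_j-w_{j-1}-w_{j+1}=J\,\mathbf 1\{j=h\}-(J-h)\,\mathbf 1\{j=0\}-h\,\mathbf 1\{j=J\}.\tag{4}$$
For a target rate $0<R\le c\log n$, let $\mathcal B$ be the code of Lemma 1 with $I=J(R+\frac1{2q})$. A message is a tuple $(\mu_1,\dots,\mu_T)\in\mathcal B^T$.

**Rounds.** At each time $t=0,\dots,T$, every coordinate of $\mathbb C^n$ has a label in $\{0,\dots,J\}$, and the coordinates are sorted by label. *Class $j$* is the set of the $d_{t,j}$ coordinates with label $j$. At time $0$, every class gets $2mJ^2$ coordinates, class $h$ gets $mJT$ more, and class $0$ gets the fewer than $m$ that remain. Thus
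$$n-mJT\le3n/J^2.\tag{5}$$

Round $t$ leads from time $t-1$ to time $t$. The first $2mw_j$ coordinates of class $j$ are grouped into consecutive pairs, and $w_j$ rows of $\mu_t$ supply one bit to each pair. For bit $0$, the two coordinates get the new labels $(j+1,j-1)$. For bit $1$, they get $(j-1,j+1)$. All other labels stay the same. Let $\Pi_t(\mu_t)$ be the permutation matrix whose inverse stably sorts the coordinates by their new labels.

By (4), in each round class $h$ loses $mJ$ coordinates, classes $0$ and $J$ grow, and the other sizes do not change. So the sizes do not depend on the message and never fall below $2mJ^2\ge2mw_j$. The sum $Z=\sum_j(j+1)d_{t,j}$ does not depend on $t$, and (5) gives
$$\Big|\frac{Z}{(h+1)n}-1\Big|\le\frac3J.\tag{6}$$

**Encoder.** The key consists of independent matrices $V_0,\dots,V_T$. The matrix $V_0$ is Haar distributed on $U(n)$. For $t\ge1$, the matrix $V_t$ is Haar distributed on the block-diagonal group $\prod_jU(d_{t,j})$. Let $z$ be the unit vector with entries $\sqrt{(j+1)/Z}$ on class $j$ at time $T$. The sender transmits $\sigma_v$, where
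$$v=Az,\qquad A=V_0\,\Pi_1(\mu_1)V_1\cdots\Pi_T(\mu_T)V_T.\tag{7}$$

One may view $A\,\mathrm{Diag}(z)$ as the design matrix. Its left singular vectors are Haar distributed and carry the message. A fraction of about $q^{-2}$ of its singular values holds almost all the energy.

By Lemma 1, (3) and (5),
$$T\log|\mathcal B|\ge mJT\Big(R+\frac1{2q}-J^2m^{-\gamma}\Big)\ge nR.$$
We keep $\lceil e^{nR}\rceil$ of the messages.

**Receiver.** Define a classical function $\mathrm{Dec}_t:\mathbb N^n\to\mathcal B$ as follows. Given counts $y$, let $b_0$ and $b_J$ be their averages over classes $0$ and $J$ at time $t-1$. Return a fixed codeword unless $0<b_0<b_J$ and every count is at most $qn$. Otherwise, put
$$b_j=b_0+\tfrac jJ(b_J-b_0).$$
For $0<j<J$, let $W_j^b$ be the BMS channel
$$0\mapsto G_{b_{j+1}}\otimes G_{b_{j-1}},\qquad 1\mapsto G_{b_{j-1}}\otimes G_{b_{j+1}}.\tag{8}$$
Treat the two counts of each pair in class $j$ as an output of $W_j^b$, and apply the decoder of Lemma 1. The likelihood ratios are positive rationals of polynomial bit length, so $\mathrm{Dec}_t$ runs in polynomial time.

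> **Algorithm 1: Counting receiver**
>
> **Require:** the $n$ received modes and the key.
>
> 1. Apply $\Gamma(V_0^\dagger)$.
> 2. For $t=1,\dots,T$:
>    - Measure the projectors $Q_{t,\mu}=\sum_{y:\,\mathrm{Dec}_t(y)=\mu}|y\rangle\langle y|$, and call the outcome $\hat\mu_t$.
>    - Apply $\Gamma\big(V_t^\dagger\,\Pi_t(\hat\mu_t)^\dagger\big)$.
> 3. Return $(\hat\mu_1,\dots,\hat\mu_T)$.

The measurement must reveal only $\mathrm{Dec}_t(y)$, and not $y$. To implement it, apply to each mode the reversible counter
$$|y_i\rangle|e\rangle\mapsto|y_i\rangle|e\oplus\min\{y_i,qn+1\}\rangle.$$
Then evaluate $\mathrm{Dec}_t$ with Toffoli gates, measure the result, and reverse the evaluation and the counters.

The encoder and the receiver thus use $n^{O(1)}$ operations. We treat the entries of the key as exact numbers. On $k$ photons we have $\|\Gamma(U)-\Gamma(U')\|\le k\|U-U'\|$, so polynomially many bits of precision suffice whenever $\sigma$ has polynomial mean photon number.

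## III. Finite Sample Analysis of the Receiver

The analysis has two parts. Lemma 2 shows that the channels (8) together carry the rate $\hat I$. Lemmas 3–5 show that, on any channel $\mathcal N$, the photon counts of each round behave like outputs of these channels.

Call a pair of integers $(k_s,k_o)$ with sum $k$ *good* if
$$k\le qn,\qquad g(k/n)-g(k_o/n)\ge R+1/q.$$
For a good pair, the nominal photon number per mode in class $j$ is
$$u_j=k_o/n+(j+1)\delta,\qquad\delta=k_s/Z.$$
By (1), $k_s\ge n/(4q^2)$. Together with (6), this gives
$$k\ge m,\qquad q^{-8}\le\delta\le2q^{-4},\qquad u_h=k/n+O(q^{-6}).\tag{9}$$

### A. The Rate of One Round

**Lemma 2.** Let $b_j=b_0+j\delta'$ with $b_0>0$ and $0<\delta'\le1/2$. Then
$$\frac1J\sum_{j=1}^{J-1}w_jI(W_j^b)\ge g(b_h)-\Big(1-\frac hJ\Big)g(b_0)-\frac hJg(b_J)-4\delta'^2(1+\log J).\tag{10}$$
If $(k_s,k_o)$ is good, then every arithmetic progression $b$ with $\max_j|b_j-u_j|\le q^{-9}$ satisfies these hypotheses. It also has $b_0\ge q^{-9}$, and the right side of (10) is at least $R+\frac1{2q}$.

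*Proof.* Let $\bar Q$ be the output law of $W_j^b$ under a uniform input, and put $u=b_j$. Both marginals of $\bar Q$ have mean $u$, and $\log G_u(y)$ is affine in $y$. Hence
$$I(W_j^b)=2g(b_j)-g(b_{j-1})-g(b_{j+1})-\mathrm{KL}(\bar Q\,\|\,G_u^{\otimes2}).$$
Put $s=\delta'^2/(u(u+1))$. Since $u\ge j\delta'$, we have $s\le\delta'/j\le1/2$. For $a,a'\in\{u\pm\delta'\}$, summing a geometric series gives
$$\sum_y\frac{G_a(y)G_{a'}(y)}{G_u(y)}=\Big(1-\frac{(a-u)(a'-u)}{u(u+1)}\Big)^{-1}.$$
By Jensen's inequality,
$$\mathrm{KL}(\bar Q\,\|\,G_u^{\otimes2})\le\log\sum\frac{\bar Q^2}{G_u^{\otimes2}}=\log\frac{1+s^2}{(1-s^2)^2}\le4s^2\le\frac{4\delta'^2}{j^2}.$$
Multiply by $w_j$ and sum over $j$. The entropy terms telescope by (4), and the error terms are bounded using $w_j\le jJ$. This proves (10).

For the second claim, (9) gives $0<\delta'\le3q^{-4}$, $b_0\ge q^{-9}$ and $b_J=O(q^3)$. By (1),
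$$g(b_h)\ge g(k/n)-O(q^{-3}),\qquad g(b_0)\le g(k_o/n)+O(q^{-2}).$$
The last two terms of (10) are $O(q^{-2}\log q)$. The total loss is therefore less than $\frac1{2q}$. ∎

The first three terms on the right of (10) form the Jensen gap of $g$ for a two-point spectrum. This is the bosonic form of $C-R_{\rm IT}$.

### B. Concentration of the Photon Counts

For a unit vector $x$, let $\omega_x^{k_s,k_o}$ be the state with exactly $k_s$ photons in mode $x$ that is maximally mixed on $\mathrm{Sym}^{k_o}(x^\perp)$. It satisfies
$$\Gamma(U)\,\omega_x^{k_s,k_o}\,\Gamma(U)^\dagger=\omega_{Ux}^{k_s,k_o}.$$
Let $\Delta$ denote dephasing in the total photon number. With $V$ Haar distributed on $U(n)$, define the channel
$$\bar{\mathcal N}(\rho)=\Delta\Big(\mathbb E_V\,\Gamma(V)^\dagger\,\mathcal N\big(\Gamma(V)\rho\,\Gamma(V)^\dagger\big)\,\Gamma(V)\Big).$$

**Lemma 3.** For every unit vector $x$,
$$\bar{\mathcal N}(\sigma_x)=\sum_{k_s,k_o}\mathbb P(K_s=k_s,K_o=k_o)\,\omega_x^{k_s,k_o}.$$

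*Proof.* Before $\Delta$ is applied, the state commutes with $\Gamma(U)$ for every unitary $U$ fixing $x$. The spaces $\mathrm{Sym}^{k_o}(x^\perp)$ are pairwise inequivalent irreducible representations of this group. By Schur's lemma, the state is a sum over $k_o$ of an operator on mode $x$ tensored with the identity on $\mathrm{Sym}^{k_o}(x^\perp)$. The map $\Delta$ makes each of these operators diagonal in the photon number of mode $x$. The weights are as stated because $Vx$ is uniform on the sphere. ∎

Fix a message, and define
$$x_T=z,\qquad x_{t-1}=\Pi_t(\mu_t)V_tx_t,$$
so that $v=V_0x_0$. Fix also a good pair and a round $t$. Let $y$ be the vector of photon counts in the state $\mathbb E\,\omega^{k_s,k_o}_{x_{t-1}}$, where the expectation is over the key. Its coordinates fall into *old* classes, by their labels before round $t$, and into *new* classes, by their labels after it. Put $\tau=m^{\gamma/4-1/2}$.

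**Lemma 4.**

**(a)** Given its totals over the new classes, $y$ is uniform among all count vectors with these totals.

**(b)** With probability at least $1-e^{-m^{\gamma/3}}$, for every $j$ the averages of $y$ over old class $j$ and over new class $j$ are both within $q^{65}\tau$ of $u_j$.

The proof is in Appendix B. The counts are not independent, and the receiver estimates its channel from the same counts that it decodes. A change of measure handles both points.

**Lemma 5.** $\mathbb P(\mathrm{Dec}_t(y)\ne\mu_t)\le2e^{-m^{\gamma/3}}$.

*Proof.* Take a vector $y$ with total $k$ that satisfies the event in Lemma 4(b). Let $a_j$ be its average over new class $j$, write $d_j=d_{t,j}$, and let $b=b(y)$ be the progression computed by $\mathrm{Dec}_t$. Both $b_j$ and $u_j$ are affine in $j$. Hence, by (3),
$$|b_j-u_j|\le q^{65}\tau\le q^{-9}$$
for all $j$, and Lemma 2 applies to $b$.

Let $\mathbb Q_b$ be the law of independent counts with law $G_{b_j}$ on new class $j$. Directly from the definition,
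$$\mathbb Q_b(y)=\exp\Big(-\sum_jd_j\big[g(a_j)+\mathrm{KL}(G_{a_j}\|G_{b_j})\big]\Big).$$
The inequality $\log x\le x-1$ gives
$$\mathrm{KL}(G_a\|G_b)=a\log\frac{a(1+b)}{b(1+a)}+\log\frac{1+b}{1+a}\le\frac{(a-b)^2}{b}.$$
So the divergence terms sum to at most $n(2q^{65}\tau)^2q^9\le q^{175}m^{\gamma/2}\le m^{3\gamma/4}$. By Lemma 4(a) and Lemma 6,
$$\mathbb P(y)\le\prod_j(k+n+1)^2e^{-d_jg(a_j)}\le(k+n+1)^{2(J+1)}e^{m^{3\gamma/4}}\,\mathbb Q_b(y).$$

Now fix one possible value of $b$. Under $\mathbb Q_b$, the pairs are independent outputs of the channels (8) with input $\mu_t$. By Lemmas 1 and 2, the decoder using this fixed $b$ fails with $\mathbb Q_b$-probability at most $e^{-m^\gamma}$.

The progression $b$ is determined by two totals, so it takes at most $(k+1)^2$ values. Summing over them bounds the probability of failure within the event of Lemma 4(b) by
$$\exp\big(O(J\log n)+m^{3\gamma/4}-m^\gamma\big)\le e^{-m^{\gamma/3}}.$$
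Adding the probability of the complement of that event finishes the proof. ∎

## IV. Performance of the Receiver

### A. Arbitrary Channels

**Theorem 1.** There are absolute constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $0<R\le c\log n$. Let $\sigma$ be any single-mode state, and let $\mathcal N$ be any channel that does not depend on the key.

**(a)** The code (7) has rate at least $R$. The encoding map and the receiver depend only on $n$, $R$ and the key, and use $n^{O(1)}$ of the ideal operations of Section II. For every message,
$$\mathbb P(\text{error})\le\mathbb P\big(\hat I<R+n^{-c}\ \text{ or }\ K>n^{1+c}\big)+e^{-n^c}.\tag{11}$$

**(b)** The channel $\bar{\mathcal N}$ has the same law of $(K_s,K_o)$ as $\mathcal N$. On $\bar{\mathcal N}$, every code of rate at least $R$ with codewords of the form $\sigma_v$ has average error probability at least
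$$\mathbb P\big(\hat I<R-n^{-c}\ \text{ and }\ K\le n^{1+c}\big)-e^{-n^c},$$
whatever its decoder and shared randomness.

*Proof.* (a) Condition on $V_1,\dots,V_T$. After step 1, the receiver does not use $V_0$ again, and all its operations commute with the total photon number. We may therefore assume that step 2 starts from $\bar{\mathcal N}(\sigma_{x_0})$. Every pair outside the event on the right of (11) is good. By Lemma 3, it suffices to bound the error by $e^{-n^c}$ on $\omega=\omega_{x_0}^{k_s,k_o}$ for each good pair.

Let $B_t=\Pi_1(\mu_1)V_1\cdots\Pi_t(\mu_t)V_t$, with $B_0$ the identity, and put
$$P_t=\Gamma(B_{t-1})\,Q_{t,\mu_t}\,\Gamma(B_{t-1})^\dagger.$$
All decisions are correct with probability $\mathrm{Tr}(P_T\cdots P_1\,\omega\,P_1\cdots P_T)$. Gao's bound [23] states that, for any projectors and any state,
$$1-\mathrm{Tr}(P_T\cdots P_1\,\omega\,P_1\cdots P_T)\le4\sum_t\mathrm{Tr}\big((1-P_t)\omega\big).$$
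Since $B_{t-1}^\dagger x_0=x_{t-1}$, the mean of the $t$-th trace over the key is the probability bounded in Lemma 5. The error is thus at most $8Te^{-m^{\gamma/3}}\le e^{-n^c}$.

(b) The first statement follows from Lemma 3. Condition on the shared randomness, and let $M\ge e^{nR}$ be the number of messages. Each state $\omega_v^{k_s,k_o}$ is at most the projector onto $\mathrm{Sym}^k(\mathbb C^n)$ divided by $\dim\mathrm{Sym}^{k_o}(\mathbb C^{n-1})$. So on this component, any measurement succeeds with average probability at most
$$\frac{\dim\mathrm{Sym}^k(\mathbb C^n)}{M\dim\mathrm{Sym}^{k_o}(\mathbb C^{n-1})}\le(k+n+1)^3\,e^{n[g(k/n)-g(k_o/n)-R]},$$
by Lemma 6. On the stated event this is at most $e^{-n^c}$. ∎

We add four remarks.

**(1)** The probability in (11) is over the key and the measurement outcomes. For a fixed channel and a uniform message, some fixed key does at least as well, and that key can be public.

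**(2)** A gap $\varepsilon$ requires a block length and a cost polynomial in $1/\varepsilon$. The constant $c$ is very small, and we have not optimized it.

**(3)** The channel may have memory, be nonlinear, or entangle its outputs. The receiver needs no phase reference and is told neither the gain nor the noise level.

**(4)** The threshold $\hat I$ is the Gaussian capacity formula evaluated at the two counts. A particular known non-Gaussian channel may have a much larger capacity.

### B. Adversarial Channels

First consider an adversary who receives the light and may apply any quantum operation to it, provided the output stays close to the input. Fix $0<D<P$, and let $\hat a_i$ be the annihilation operators of the output modes. Call $\mathcal N$ *$\eta$-admissible* if, for every coherent input $|x\rangle$ with $\|x\|^2\le nP$, the distortion
$$\sum_i(\hat a_i-x_i)^\dagger(\hat a_i-x_i)$$
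exceeds $nD$ with probability at most $\eta$. The adversary may know the message, but not the key. Define
$$C(P,D)=\min_{1-\sqrt{D/P}\le\kappa\le1}\big[g(\kappa^2P+N_\kappa)-g(N_\kappa)\big],\qquad N_\kappa=D-(1-\kappa)^2P.$$

**Theorem 2.** Fix $0<D<P$.

**(a)** Let $\sigma$ be the coherent state of amplitude $\sqrt{nP}$, and let $R=C(P,D)-2n^{-c}$. For large $n$, the code of Theorem 1 has error probability at most $2\eta+2e^{-n^c}$, for every message and every $\eta$-admissible channel.

**(b)** Suppose $n\eta_n\to\infty$. No sequence of codes with mean photon number at most $nP$ and a fixed rate above $C(P,D)$ has vanishing error on all $\eta_n$-admissible channels. This holds for arbitrary input states, decoders and shared randomness.

Hence $C(P,D)$ is the shared-key capacity whenever $\eta_n\to0$ and $n\eta_n\to\infty$.

*Proof.* (a) Put $\alpha=\sqrt{nP}$, and let $\hat a_v$ be the annihilation operator of mode $v$. For $x=\alpha v$, the distortion equals $(\hat a_v-\alpha)^\dagger(\hat a_v-\alpha)+K_o$. Let $E$ be its spectral projector for $[0,nD]$. Let $F$ project onto the counts that violate
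$$K_o\le nD,\qquad\big|\sqrt{K_s}-\alpha\big|\le\sqrt{nD-K_o}+n^{1/4}.\tag{12}$$
Both projectors commute with $K_o$. Applying Lemma 7 for each value of $K_o$ gives $\|FE\|^2\le e^{-\sqrt n/4}$. For a unit vector $\psi$, we have $\|F\psi\|\le\|FE\|+\|(1-E)\psi\|$. So (12) fails with probability at most $2\eta+2e^{-\sqrt n/4}$.

If (12) holds, put $\kappa=1-\sqrt{(D-K_o/n)/P}$. Then
$$K_o/n=N_\kappa,\qquad K_s/n\ge\kappa^2P-O(n^{-1/4}),\qquad K=O(n).$$
By (1), $\hat I\ge C(P,D)-O(n^{-1/8})\ge R+n^{-c}$. Now apply (11).

(b) Take $\kappa\in(0,1]$ and $N\ge0$ with $(1-\kappa)^2P+N<D$. Consider the memoryless Gaussian channel that multiplies amplitudes by $\kappa$ and adds $N$ thermal photons per mode. Its distortion has mean at most $n[(1-\kappa)^2P+N]$ and variance $O(n)$. By Chebyshev's inequality, it is $\eta_n$-admissible for large $n$.

Its classical capacity is $g(\kappa^2P+N)-g(N)$ [5]. Shared randomness does not raise this value, as one sees by applying the Holevo and Fano inequalities conditionally on the key and using concavity in $P$. Finally, let $(\kappa,N)$ approach the minimizer in the definition of $C(P,D)$. ∎

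The key in Theorem 2 has polynomial length. A much shorter secret suffices if the adversary does not see the signal. Suppose a beam splitter of transmissivity $\lambda\in(0,1)$ mixes each signal mode with a mode of a jammer. The jammer may send any $n$-mode state, entangled or not, that is supported on at most $nL$ photons in total. Put $N=(1-\lambda)L$.

**Theorem 3.** Fix $P,L>0$ and $\lambda\in(0,1)$. Let $\sigma$ be the coherent state of amplitude $\sqrt{nP}$, and let
$$R=g(\lambda P+N)-g(N)-2n^{-c}.$$
Draw $n^2$ independent keys and publish them. For large $n$, the following holds with probability at least $1-e^{-n}$ over this list. If the sender and receiver secretly choose a uniform key from the list, then the code of Theorem 1 has error probability at most $1/n$, for every message and every such jammer state.

*Proof.* First use a fresh key. The output is a state $\xi$, independent of $v$, displaced by $\sqrt{\lambda nP}\,v$. Here $\xi$ is the jammer's state after each photon has been kept with probability $1-\lambda$. The displacement acts only on mode $v$. So Hoeffding's inequality gives $K_o\le nN+n^{3/4}$, except with probability $e^{-\Omega(\sqrt n)}$.

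Condition on the total number $k\le nL$ of photons in $\xi$. By Schur's lemma, the number of them in a uniformly random mode has the law of one coordinate of a uniform count vector with total $k$. It is at least $i$ with probability at most $(k/(k+n-1))^i$, so it exceeds $\sqrt n$ with probability $e^{-\Omega(\sqrt n)}$. Using Lemma 7 as in the previous proof, we get
$$\big|\sqrt{K_s}-\sqrt{\lambda nP}\big|\le2n^{1/4},$$
except with probability $e^{-\Omega(\sqrt n)}$.

The rate $\hat I$ increases with $K_s$ and decreases with $K_o$. By (1) and (11), the error probability is therefore at most $2e^{-n^c}$, uniformly over messages and jammer states.

We now shorten the key by Ahlswede's elimination method [25]. For a fixed message and the $i$-th key in the list, the error probability is the expectation of an operator $0\le X_i\le1$ in the jammer's state. The jammer's space has dimension at most $e^{ng(L)}$, by Lemma 6. The $X_i$ are independent, and we have just shown that $\|\mathbb EX_i\|\le2e^{-n^c}$.

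For such operators in dimension $d$, the matrix Chernoff bound [26] states that
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge s\Big)\le d\,(e\nu/s)^s\qquad\text{if }\Big\|\sum_i\mathbb EX_i\Big\|\le\nu\le s/e.$$
Take $s=n$ and $\nu=2n^2e^{-n^c}$. The bound is $e^{-\Omega(n^{1+c})}$, which allows a union bound over the $\lceil e^{nR}\rceil$ messages. ∎

No higher limiting rate is possible in Theorem 3, because the jammer can imitate thermal noise of any mean below $L$.

The first part of the proof also applies when $\xi$ is a product of thermal states, with tail bounds for geometric variables and their sums. Thus the same code and receiver work on any fixed phase-insensitive attenuator, amplifier or additive-noise channel whose capacity is at least $R+2n^{-c}$. For large $n$, the error probability is at most $2e^{-n^c}$.

## V. Future Work

The Haar matrices make the analysis short but the receiver large. It would be useful to replace them by Fourier or Hadamard transforms, as is done in practice for SPARCs, and to find the best exponent $c$. We do not know whether Theorem 2 can be attained in polynomial time with a key of length $o(n)$.

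Our decomposition also relies on the noise being white after symmetrization. A receiver that knows the spectrum of coloured noise can in principle decode at a higher rate, but the steps then no longer commute. Finally, we have not studied losses inside the receiver.

## Appendix

### A. Proof of Lemma 1

We use the staircase of [22] and the following uniform polarization bound from [28, Section IV]. There is an absolute constant $\beta>0$ such that, for every large power of two $\ell$ and every BMS channel $W$, at least
$$\ell\big(I(W)/\log2-\ell^{-\beta}\big)$$
synthetic channels of the length-$\ell$ polar transform have Bhattacharyya parameter at most $2^{-\ell^\beta}$. Call their indices *reliable*.

Choose a power of two $\ell\in(m^{1/3}/2,m^{1/3}]$. Put $f=\lceil\log_2(r\ell)\rceil$ and $M=\lfloor m/(f\ell)\rfloor$. Divide each row into $M$ groups of $f$ polar blocks of length $\ell$, and set the remaining positions to zero. The $k$-th inputs of the $f$ blocks in group $p$ of row $i$ form one symbol of $\mathbb F_{2^f}$, indexed by $(i,p,k)$.

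A *diagonal* is the set of symbols with a given value of $p+k$. Exactly $M-\ell+1$ diagonals are complete, meaning that they contain every pair $(i,k)$ once. Each complete diagonal carries a Reed–Solomon codeword of length $r\ell$ and dimension
$$k_0=\max\big\{0,\big\lfloor\ell(I/\log2-r\ell^{-\beta})\big\rfloor\big\}.$$
The other diagonals are zero. Since $I\le r$,
$$\log|\mathcal B|=(M-\ell+1)fk_0\log2\ge m\big[I-r\big(f\ell^2/m+\ell^{-\beta}+\ell^{-1}\big)\big].$$
As $f=O(\log m)$, this is the claimed size for small $\gamma$.

Decode the diagonals in increasing order. When a diagonal is reached, all earlier inputs of each block that meets it are known. So we can compute the successive cancellation likelihood ratio of each of its bits. Put $\Theta=2^{\lfloor\ell^\beta\rfloor}$, and accept a bit value if the ratio in its favour is at least $\Theta$. Erase every symbol that has an unaccepted bit, and recover the diagonal by interpolation.

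Suppose the true earlier inputs are supplied, and let $\Lambda$ be the likelihood ratio in favour of the wrong value of a bit. By channel symmetry, its law does not depend on the codeword [27]. We have $\mathbb E\Lambda\le1$, and $\mathbb E\sqrt\Lambda$ is the Bhattacharyya parameter. By Markov's inequality, a wrong value is accepted with probability at most $1/\Theta$. At a reliable index, the true value fails to be accepted with probability at most $\Theta^{-1/2}$.

Every complete diagonal has at least $k_0$ symbols with reliable indices. So decoding succeeds if none of these events occurs. There are at most $rm\le m^2$ bits, and the error probability is at most $2m^2\Theta^{-1/2}\le e^{-m^\gamma}$ for small $\gamma$.

The ratios are computed by $\log_2\ell$ levels of the maps $(\Lambda_1\Lambda_2+1)/(\Lambda_1+\Lambda_2)$ and $\Lambda_1^{\pm1}\Lambda_2$. Bit lengths add at each level, up to a constant, so exact arithmetic takes polynomial time. The decoder never needs to know which indices are reliable. ∎

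### B. Proof of Lemma 4

(a) The matrix $V_t$ is Haar distributed on its group and independent of $x_t$. Hence the law of $x_{t-1}$ is invariant under all unitaries that preserve each new class, and so is the state $\mathbb E\,\omega^{k_s,k_o}_{x_{t-1}}$. The spaces $\bigotimes_j\mathrm{Sym}^{k_j}(\mathbb C^{d_{t,j}})$ are pairwise inequivalent irreducible representations of this group. By Schur's lemma, the state is a multiple of the identity on each of them.

(b) We use concentration on the sphere [29, Section 5.1]. A 2-Lipschitz function of a uniform unit vector in $\mathbb C^d$ deviates from its mean by more than $\tau$ with probability at most $2e^{-c_0d\tau^2}$, where $c_0>0$ is absolute.

*Step 1: class energies.* Let $e_{s,j}$ be the squared norm of $x_s$ on class $j$ at time $s$, and put $\bar e_{s,j}=(j+1)d_{s,j}/Z$. Then $e_T=\bar e_T$.

Let $d(j,j')$ be the number of coordinates whose label goes from $j$ to $j'$ in round $s$, and put $H_{jj'}=d(j,j')/d_{s,j'}$. Each column of $H$ sums to one and has at most three nonzero entries. Every pair preserves the sum of its labels, so $H\bar e_s=\bar e_{s-1}$.

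Given $x_s$, block $j'$ of $V_sx_s$ is uniform on a sphere in dimension at least $m$. The share of its energy on the $d(j,j')$ coordinates that came from class $j$ is therefore within $\tau$ of $H_{jj'}$, except with probability $2e^{-c_0m\tau^2}$. If all these events hold, then $\|e_{s-1}-He_s\|_1\le3\tau$ in every round. Since $H$ is an $\ell^1$ contraction,
$$\|e_s-\bar e_s\|_1\le3T\tau\qquad\text{for all }s.\tag{13}$$
The energies of $x_{t-1}$ on the old and new classes of round $t$ are $e_{t-1}$ and $e_t$, respectively.

*Step 2: photon totals.* Fix $x=x_{t-1}$, and let $\mathsf P$ project onto an old or new class of size $d$. Consider the random coherent state $|\zeta\rangle$ with
$$\zeta=\sqrt{k_s}\,e^{i\theta}x+\sqrt{k_o}\,\chi,$$
where $\theta$ is a uniform phase and $\chi$ is an independent uniform unit vector in $x^\perp$. By the argument of Lemma 3, its average is a mixture of the states $\omega_x^{i,i'}$, with $i$ and $i'$ independent Poisson variables of means $k_s$ and $k_o$. Stirling's formula gives
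$$p(i):=e^{-i}i^i/i!\ge\frac1{3\sqrt{i+1}}.\tag{14}$$
Therefore
$$\omega_x^{k_s,k_o}\le9(k+1)\,\mathbb E|\zeta\rangle\langle\zeta|.\tag{15}$$

In the state $|\zeta\rangle$, the class total $Y$ is Poisson with mean $\|\mathsf P\zeta\|^2\le k$. It deviates from this mean by more than $k\tau$ with probability at most $2e^{-k\tau^2/4}$.

The function $\|\mathsf P\zeta\|^2/k$ is 2-Lipschitz in $\chi$, and
$$\mathbb E_\chi\|\mathsf P\zeta\|^2=k_s\|\mathsf Px\|^2+k_o\frac{d-\|\mathsf Px\|^2}{n-1}.$$
The last term is within $k/(n-1)\le k\tau$ of $k_od/n$. Recall that $k\ge m$. By (15), in the state $\omega_x^{k_s,k_o}$ we have
$$\big|Y-k_s\|\mathsf Px\|^2-k_od/n\big|\le3k\tau,$$
except with probability $n^{O(1)}e^{-\Omega(m\tau^2)}$.

Combining this with (13), for a class with label $j$,
$$|Y/d-u_j|\le\frac{6Tk\tau}{m}\le12q^{64}\tau\le q^{65}\tau.$$
We have used polynomially many events, and $m\tau^2=m^{\gamma/2}$. A union bound completes the proof. ∎

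### C. Useful Lemmas

**Lemma 6.** For integers $d\ge2$ and $k\ge0$,
$$\dim\mathrm{Sym}^k(\mathbb C^d)\le\binom{k+d}{k}\le e^{dg(k/d)},$$
and for $i\in\{0,1\}$,
$$\dim\mathrm{Sym}^k(\mathbb C^{d-i})\ge\frac{e^{dg(k/d)}}{(k+d+1)^{2+i}}.$$

*Proof.* The standard entropy bounds for binomial coefficients give
$$\frac{e^{dg(k/d)}}{k+d+1}\le\binom{k+d}k\le e^{dg(k/d)}.$$
We have $\dim\mathrm{Sym}^k(\mathbb C^d)=\binom{k+d-1}k$. Each decrease of the upper index by one divides the coefficient by at most $k+d$. ∎

**Lemma 7.** Let $\mathcal D(\alpha)$ be the displacement operator of one mode, with $0\le\alpha\le n$, and let $0\le s\le n^2$. Let $E$ project onto the states $\mathcal D(\alpha)|j\rangle$ with $j\le s$. Let $F$ project onto the number states $|i\rangle$ with $|\sqrt i-\alpha|>\sqrt s+n^{1/4}$. For large $n$,
$$\|FE\|^2\le e^{-\sqrt n/4}.$$

*Proof.* A number state is a superposition of coherent states on a circle:
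$$|j\rangle=p(j)^{-1/2}\,\mathbb E_\theta\,e^{-\mathrm ij\theta}\,|\sqrt j\,e^{\mathrm i\theta}\rangle.$$
Coherent states satisfy $|\langle\zeta|\zeta'\rangle|^2=e^{-|\zeta-\zeta'|^2}$. For $j\le s$, the circle of radius $\sqrt i$ about $0$ and the circle of radius $\sqrt j$ about $\alpha$ are at distance at least $\rho_i=|\sqrt i-\alpha|-\sqrt s$.For the indices $i$ in $F$, we have $\rho_i>n^{1/4}$. So (14) gives
$$|\langle i|\mathcal D(\alpha)|j\rangle|^2\le9\sqrt{(i+1)(j+1)}\;e^{-\sqrt n/2}\,e^{-\rho_i^2/2}.$$
Summing over these $i$ and over $j\le s$ bounds the squared Hilbert–Schmidt norm of $FE$ by $n^{O(1)}e^{-\sqrt n/2}$. ∎
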